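\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\Hb{\mathbb{H}}
\def\1{{\bf 1}}
\def\bx{{\bf x}}
\def\Cc{\mathcal{C}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Nc{\mathcal{N}}
\def\Pc{\mathcal{P}}
\def\Sc{\mathcal{S}}
\def\Uc{\mathcal{U}}
\def\Zc{\mathcal{Z}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lem}[Theorem]{Lemma}
\newtheorem{Pro}[Theorem]{Proposition}
\newtheorem{cor}[Theorem]{Corollary}
\newtheorem{assumption}[Theorem]{Assumption}
\newtheorem{rem}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

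\title{Finite population approximation of state-constrained McKean-Vlasov control: rate $1/N$ for smooth convex problems with transversal common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a mean-field control problem with common noise in which the conditional law of the state is subject to running constraints. We compare it with the problem of $N$ agents whose empirical measure must satisfy the same constraints almost surely. The formulation is weak and the data are smooth. The drift is chosen freely at a cost of quadratic growth, and the volatilities are bounded, possibly controlled, and independent of the state. We assume that the constraints are qualified and that the common noise is transversal to each of them.

From any strictly admissible initial configuration, the $N$-agent value then exceeds by at most $O(1/N)$ the value given by the level-set method of (Germain, Pham, and Warin, arXiv:2112.11059). When the costs and the constraint set are convex in the law, the level-set value equals the constrained mean-field value, whether or not optimal controls exist, and the error lies between $0$ and $O(1/N)$. This order is optimal. It is an effect of the common noise, without which the error can be bounded below by a multiple of $N^{-2/3}$.
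\end{abstract}

\section{Introduction}

Mean-field control describes a large population run by a central planner, and its use rests on the convergence of the $N$-agent problem to the McKean-Vlasov one, see \cite{CD18}. In the absence of constraints this convergence is well understood. Qualitative results are given in \cite{L17,DPT22}, the rate $1/N$ is obtained in \cite{GPWrate} when the limiting value function is smooth, and rates without such smoothness are proved in \cite{CDJS23,DDJ24,M26}.

Many applications also impose constraints on the distribution of the state. Germain, Pham and Warin \cite{GPW} treat them by extending the level-set method of \cite{BPZ16}. With common noise, their constraints bear on the conditional law and hold almost surely, and they identify the value with the smallest zero of an auxiliary unconstrained problem, provided that the latter has optimal controls. It is then natural to ask what this value means for a finite population. Independent copies of a mean-field control do not answer the question, since their empirical measure fluctuates and leaves the constraint set with positive probability.

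The closest earlier work is that of Daudin \cite{D23b}, who proves the convergence of the constrained $N$-agent values without common noise; the limiting problem is analysed in \cite{D23a}. We know of no such result with common noise. In that case the value function is unbounded near the boundary of the constraint set, as in the finite-dimensional problem of Lasry and Lions \cite{LL89}, so the global regularity estimates behind the unconstrained rates are not available.

We show here that a common noise which is transversal to the constraints makes the approximation more accurate. Under the assumptions of Section \ref{sec: setting}, $N$ agents can satisfy the constraints almost surely at a cost which exceeds the level-set value by $O(1/N)$. This needs no convexity, no optimal control and no nondegeneracy of the idiosyncratic noise. For problems which are convex in the law it yields the exactness of the level-set method at empirical initial laws, and the optimal two-sided rate $1/N$ in every dimension. The constraints must be smooth and qualified, the drift unrestricted with a cost of quadratic growth, and the volatilities independent of the state. Without convexity our rate is one-sided.

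The proof has three ingredients. First, a Gibbs change of the law of the common noise gives exponential moments to the energy of any admissible control without increasing its cost. This is an application of the classical entropy formula, see \cite{BD98}. Second, a Hardy inequality shows that the margin $D$ in a constraint satisfies $\int_0^T D_t^{-2}\di t<\infty$, again with exponential moments. Third, the agents damp the fluctuation of their empirical margin at speed $D^{-2}$. The correction has size $N^{-1/2}$, but its conditional mean given the common noise has size $1/N$, and so has its cost.

Section \ref{sec: setting} states the main theorem and reduces it to one estimate. Section \ref{sec: hardy} contains the change of measure and the Hardy inequality, and Section \ref{sec: particles} constructs the $N$-agent control. Section \ref{sec: applications} gives two consequences and the examples showing sharpness.

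\section{Mean-field control with state constraints and common noise}\label{sec: setting}

Fix $T>0$ and a compact set $\Pi\subset\R^q$. A control with initial law $\mu\in\Pc_2(\R^d)$ consists of a filtered probability space, a $2d$-dimensional Brownian motion $(W,W^0)$ for its filtration, an $\Fc_0$-measurable $X_0$ with law $\mu$, and a progressive process $(\alpha,\pi)$ valued in $\R^d\times\Pi$ with $\E\int_0^T|\alpha_t|^2\di t<\infty$. We write $\F^0$ for the filtration of $W^0$, $\E^0$ for the conditional expectation given $W^0$, and $\|\xi\|_0=(\E^0|\xi|^2)^{1/2}$. The dynamics and the cost are
\begin{align*}
\di X_t&=\alpha_t\,\di t+\sigma(\pi_t)\,\di W_t+\sigma^0(\pi_t)\,\di W^0_t,\\
J&=\E\Big[\int_0^T L(t,X_t,m_t,\alpha_t,\pi_t)\,\di t+g(m_T)\Big],\qquad m_t=m(\mu_t),
\end{align*}
where $\mu_t$ is the conditional law of $X_t$ given $W^0$. The law enters through $m(\mu)=\int h\,\di\mu$, where $h$ takes values in a separable Hilbert space $\Hb$, possibly of infinite dimension. The constraint functions are
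\[
\Psi_l(\mu)=\psi_l(m(\mu)),\quad l=1,\dots,r,\qquad \Psi=\max_l\Psi_l .
\]
For $\delta\geq0$ we set
\[
V_\delta(\mu)=\inf\big\{J:\ \Psi(\mu_t)\leq\delta\ \text{ for all } t\in[0,T],\ \text{a.s.}\big\},\qquad V=V_0 .
\]

\begin{assumption}[Regularity]\label{ass: reg}
The maps $\sigma,\sigma^0:\Pi\to\R^{d\times d}$ are bounded and Borel. The maps $h:\R^d\to\Hb$ and $\psi_l:\Hb\to[-1,1]$ are $C^4$, with bounded derivatives of orders $1$ to $4$. The function $g$ is bounded and $C^2$ with bounded derivatives. The function $L$ is Borel, $C^2$ in $(x,m,a)$, and
\[
c|a|^2-C\leq L(t,x,m,a,\pi)\leq C(1+|a|^2)
\]
for some $c,C>0$. Its first and second derivatives in $(x,m,a)$ are bounded by $C(1+|a|)$, and the first derivatives of $\partial_aL$ are bounded.
\end{assumption}

Let $n_l(\mu,x)=\nabla h(x)^*\nabla\psi_l(m(\mu))$ be the Lions derivative of $\Psi_l$. Let $n$ be the $d\times r$ matrix with columns $n_l$, and $G(\mu)=\int n^\top n\,\di\mu$.

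\begin{assumption}[Qualification and transversality]\label{ass: trans}
There is $c_0>0$ such that, for every $l$ and every probability $\nu$ on $\R^d\times\Pi$ with first marginal $\mu\in\Pc_2(\R^d)$,
\begin{align}
G(\mu)+\diag(|\Psi_1(\mu)|,\dots,|\Psi_r(\mu)|)&\geq c_0I,\label{eq: qual}\\
\Big|\int\sigma^0(\pi)^\top n_l(\mu,x)\,\nu(\di x,\di\pi)\Big|+|\Psi_l(\mu)|&\geq c_0 .\label{eq: trans}
\end{align}
\end{assumption}

Condition \eqref{eq: qual} is the uniform linear independence of the active constraints. Condition \eqref{eq: trans} says that the common noise moves the conditional law across each boundary. For a single constraint it implies \eqref{eq: qual}, with a smaller $c_0$. The next assumption is used only where it is mentioned.

\begin{assumption}[Convexity]\label{ass: conv}
We have $L=L_0(t,x,a,\pi)+f(t,m)$. On the closed convex hull of $h(\R^d)$, the functions $f(t,\cdot)$ and $g$ are convex, and so is the set $\{\max_l\psi_l\leq0\}$.
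\end{assumption}

\begin{rem}
The bound $|\psi_l|\leq1$ is a normalization, obtained by composing with $\tanh$. Assumptions \ref{ass: reg} and \ref{ass: trans} allow the following.
\begin{itemize}
\item Expected loss constraints $\int\phi\,\di\mu\leq0$, as in \cite{BEH18}, where $\phi$ is smooth with bounded derivatives and $\nabla\phi(x)\cdot\sigma^0(\pi)v\geq1$ for some fixed vector $v$.
\item The constraint that the conditional mean stays in a smooth bounded domain, when $\sigma^0$ is constant and invertible.
\item A bounded smooth mean-field drift $b$ with a quadratic cost for the added control, through $L=\frac12|a-b(x,m,\pi)|^2+f(x,m)$.
\end{itemize}
They exclude nonsmooth constraints, such as bounds on $\mu(K)$ or on a Wasserstein distance. They also exclude bounds on the variance or the second moment, for which \eqref{eq: trans} fails at centered laws.
\end{rem}

\subsection{The level-set value and the finite population problem}

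The auxiliary unconstrained problem and its level-set value are
\[
\Uc(\mu,z)=\inf\Big[\{J-z\}_++\E\int_0^T\{\Psi(\mu_t)\}_+\,\di t\Big],\qquad \Zc(\mu)=\inf\{z:\ \Uc(\mu,z)=0\},
\]
where the first infimum is over all controls with initial law $\mu$. This is the function of \cite[Section 4]{GPW}, in weak formulation, after minimization over the martingale control $\beta$ used there. Indeed, Jensen's inequality and martingale representation give $\inf_\beta\E\{\Cc-z-\int_0^T\beta\,\di W^0\}_+=\{\E\Cc-z\}_+$ for integrable $\Fc^0_T$-measurable $\Cc$. Clearly $\Zc\leq V$.

For $\bx\in(\R^d)^N$ let $\mu_\bx=\frac1N\sum_i\delta_{x_i}$. On any filtered space carrying a Brownian motion $(W^0,\dots,W^N)$, consider progressive controls $(\alpha^i,\pi^i)$, with $\alpha^i$ square integrable, and
\begin{align*}
\di X^i_t&=\alpha^i_t\,\di t+\sigma(\pi^i_t)\,\di W^i_t+\sigma^0(\pi^i_t)\,\di W^0_t,\qquad X^i_0=x_i,\qquad \mu^N_t=\frac1N\sum_{i=1}^N\delta_{X^i_t},\\
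J^N&=\E\Big[\int_0^T\frac1N\sum_{i=1}^NL(t,X^i_t,m(\mu^N_t),\alpha^i_t,\pi^i_t)\,\di t+g(m(\mu^N_T))\Big].
\end{align*}
The finite population value is
\[
V^N(\bx)=\inf\big\{J^N:\ \Psi(\mu^N_t)\leq0\ \text{ for all } t\in[0,T],\ \text{a.s.}\big\}.
\]

Assumptions \ref{ass: reg} and \ref{ass: trans} are in force until Section \ref{sec: examples}. The letters $c,C$ denote positive constants that depend only on the data. Adding constants to $L$ and $g$ shifts all values equally, so we may suppose that $L\geq c(1+|a|^2)$ and $g\geq0$. Let $\delta_0=\min(1,c_0/2)$.

The first lemma provides a control to fall back on near the boundary. The idea of switching the particles to such a control is taken from \cite{D23b}.

\begin{lem}\label{lem: barrier}
Let $\delta\in[0,\delta_0]$ and let $\tau$ be an $\F^0$-stopping time with $\Psi(\mu_\tau)<\delta$ on $\{\tau<T\}$. The control can be changed after $\tau$ so that, on this event, $\Psi(\mu_t)<\delta$ for $t\in[\tau,T]$, and the running and terminal costs incurred after $\tau$ contribute at most
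\[
C\,\E\Big[\1_{\tau<T}\Big(1+\sum_l\log\frac2{\delta-\Psi_l(\mu_\tau)}\Big)\Big].
\]
The same holds for the $N$-agent system, with $\mu^N$ in place of $\mu$ and any stopping time.
\end{lem}

In particular, if $\Psi(\mu)<0$, then
\begin{equation}\label{eq: R}
V_\delta(\mu)\leq V(\mu)\leq CR,\qquad R:=1+\log(1/|\Psi(\mu)|).
\end{equation}

\begin{lem}\label{lem: relax}
Let $\delta\in(0,\delta_0]$ and $M,\eta>0$. There is $\eta'>0$ such that $V_\delta(\mu)\leq J+\eta$ for every $\mu$ with $\Psi(\mu)\leq0$ and every control with initial law $\mu$, $J\leq M$ and $\E\int_0^T\{\Psi(\mu_t)\}_+\di t\leq\eta'$. Consequently $V_\delta(\mu)\leq\Zc(\mu)$.
\end{lem}

Both lemmas are proved in Section \ref{sec: proofs}.

\subsection{Convergence of the value function}

\begin{Theorem}\label{th: main}
Let Assumptions \ref{ass: reg} and \ref{ass: trans} hold. For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds for all $N\geq1$ and all $\bx\in(\R^d)^N$ with $\Psi(\mu_\bx)<0$.
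\begin{enumerate}
\item We have
\[
V^N(\bx)\leq\Zc(\mu_\bx)+\frac{C_\varepsilon}{N|\Psi(\mu_\bx)|^\varepsilon}.
\]
\item If Assumption \ref{ass: conv} also holds, then $\Zc(\mu_\bx)=V(\mu_\bx)$ and
\[
0\leq V^N(\bx)-V(\mu_\bx)\leq\frac{C_\varepsilon}{N|\Psi(\mu_\bx)|^\varepsilon}.
\]
\end{enumerate}
\end{Theorem}

Section \ref{sec: examples} shows that the order $1/N$ cannot be improved, that one cannot take $\varepsilon=0$, and that \eqref{eq: trans} cannot be dropped.

We write $C_R$ for any constant, depending only on the data and on $R$, such that $\sup_{R\geq1}e^{-\varepsilon R}C_R<\infty$ for every $\varepsilon>0$. Sums and products of such constants are of the same kind. The theorem follows from the next estimate, which is proved in Section \ref{sec: particles}.

\begin{Pro}\label{pro: key}
Let $\Psi(\mu_\bx)<0$ and define $R$ by \eqref{eq: R} with $\mu=\mu_\bx$. Let $\delta\in(0,\delta_0]$ be such that $\vartheta:=\sqrt r\,\delta/|\Psi(\mu_\bx)|\leq1/4$. Then
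\[
V^N(\bx)\leq V_\delta(\mu_\bx)+C_R\,(\vartheta+1/N).
\]
\end{Pro}

\begin{proof}[Proof of Theorem \ref{th: main}]
1) Combine Proposition \ref{pro: key} with $V_\delta\leq\Zc$, and let $\delta\to0$.

2) Take an admissible $N$-agent control, and add to $\Fc_0$ an independent uniform index $I\in\{1,\dots,N\}$. Then $(X^I,\alpha^I,\pi^I,W^I,W^0)$ is a mean-field control with initial law $\mu_\bx$, and $m_t=\E^0[m(\mu^N_t)]$. By convexity and continuity in time it satisfies the constraint, and Jensen's inequality gives $J\leq J^N$. Hence $V(\mu_\bx)\leq V^N(\bx)$.

Repeating each $x_i$ exactly $j$ times does not change $\mu_\bx$. The two bounds for $jN$ agents, with $j\to\infty$, give $V(\mu_\bx)\leq\Zc(\mu_\bx)$, hence equality.
\end{proof}

\subsection{Proofs}\label{sec: proofs}

We use throughout that $\E^0$ maps progressive processes to $\F^0$-progressive ones, commutes with stochastic integration against $W^0$, and cancels integrals against the idiosyncratic noises, see \cite[Appendix B]{LSZ23}. It\^o's formula gives $\di m_t=A_t\di t+\Sigma_t\di W^0_t$, with
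\[
A_t=\E^0\big[\nabla h(X_t)\alpha_t+\tfrac12\nabla^2h(X_t):(\sigma\sigma^\top+\sigma^0\sigma^{0\top})(\pi_t)\big],\qquad
\Sigma_t=\E^0[\nabla h(X_t)\sigma^0(\pi_t)].
\]
The margins $D^l_t=\delta-\Psi_l(\mu_t)$ therefore satisfy
\begin{equation}\label{eq: D}
\begin{gathered}
\di D^l_t=u^l_t\,\di t+e^l_t\cdot\di W^0_t,\\
u^l=-\nabla\psi_l(m)\cdot A-\tfrac12\tr(\Sigma^*\nabla^2\psi_l(m)\Sigma),\qquad e^l=-\Sigma^*\nabla\psi_l(m).
\end{gathered}
\end{equation}
Here $|u^l_t|\leq C(1+\|\alpha_t\|_0)$, and we fix a constant $C_0$ with $|e^l_t|\leq C_0$. If $\Psi(\mu_t)\leq\delta\leq\delta_0$, then $D^l_t\geq|\Psi_l(\mu_t)|-\delta$, so that
\begin{equation}\label{eq: nondeg}
0\leq D^l_t\leq2,\qquad G(\mu_t)+\diag D_t\geq\tfrac{c_0}2I,\qquad |e^l_t|+D^l_t\geq\tfrac{c_0}2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem: barrier}]
Write $D^{-1}$ for the vector $(1/D^l)_l$. After $\tau$, take $\pi$ constant and
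\[
\alpha_t=-n(\mu_t,X_t)\lambda_t,\qquad \lambda_t=K'(G(\mu_t)+\diag D_t)^{-1}D_t^{-1},
\]
with a constant $K'$ to be chosen. This feedback is bounded and Lipschitz in $(x,\mu)$ on each set $\{\min_lD^l\geq1/j\}$. The state equation thus has a unique solution until some margin tends to $0$, and $|\alpha|+|\lambda|\leq CK'|D^{-1}|$.

The drift of $D^l$ is $(G\lambda)_l+O(1)=K'/D^l-D^l\lambda^l+O(1)$. Hence the nonnegative process $\ell=\sum_l\log(2/D^l)$ has drift at most
\[
-(K'-C)|D^{-1}|^2+C(1+K')|D^{-1}|,
\]
with $C$ independent of $K'$. For $K'=C+2$ this is at most $-|D^{-1}|^2+C'$. By localization, $\ell$ does not explode and $\E[\int_\tau^T|D^{-1}_t|^2\di t\,|\,\Fc_\tau]\leq C'T+\ell_\tau$ on $\{\tau<T\}$. The cost bound follows from the growth of $L$.

For $N$ agents, use the same feedback with $\mu^N$. The idiosyncratic noises add only $O(1/N)$ to the drift and the variance of each margin, so the computation is unchanged.
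\end{proof}

\begin{proof}[Proof of Lemma \ref{lem: relax}]
Over all controls with $J\leq M$, the drifts in \eqref{eq: D} are bounded in $L^2$ and the volatilities are bounded. The laws of the processes $(\Psi_l(\mu_\cdot))_l$ are therefore tight in $C([0,T];\R^r)$. Along any sequence with $\E\int_0^T\{\Psi(\mu_t)\}_+\di t\to0$, every limit law is carried by nonpositive paths. Hence $\P(\tau<T)\to0$ for $\tau=\inf\{t:\Psi(\mu_t)\geq\delta/2\}$. Lemma \ref{lem: barrier} gives
\[
V_\delta(\mu)\leq J+C(1+\log(4/\delta))\,\P(\tau<T),
\]
which proves the first claim. For the second, apply it to a minimizing sequence for $\Uc(\mu,z)=0$, with $z>\Zc(\mu)$.
\end{proof}

\section{Distance to the boundary}\label{sec: hardy}

In this section we fix $\mu$ with $\Psi(\mu)<0$, a level $\delta\in[0,\delta_0]$, and a control which is admissible for $V_\delta(\mu)$ and has cost $J\leq CR$.

\subsection{A change of measure and a Hardy inequality}

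The planner can imitate a drift in the common noise. This leaves every almost sure constraint in force, and can be used to make expensive scenarios rare.

\begin{lem}\label{lem: gibbs}
There are a probability $\Q\sim\P$ with $\Fc^0_T$-measurable density, and an $\F^0$-progressive process $\gamma$, with the following properties. Set $B=W^0-\int_0^\cdot\gamma_t\,\di t$ and $\tilde\alpha=\alpha+\sigma^0(\pi)\gamma$. Then $(W,B)$ is a $\Q$-Brownian motion, and
\[
\E^\Q\Big[\int_0^TL(t,X_t,m_t,\tilde\alpha_t,\pi_t)\,\di t+g(m_T)\Big]\leq J,\qquad
\E^\Q\exp\Big(c\int_0^T\|\tilde\alpha_t\|_0^2\,\di t\Big)\leq e^{CJ}.
\]
\end{lem}

The operator $\E^0$ is the same under $\P$ and $\Q$. Since $\gamma$ is $\F^0$-progressive, $\E^0$ also commutes with integration against $B$. The state equation and \eqref{eq: D} hold with $(\tilde\alpha,B)$ in place of $(\alpha,W^0)$.

\begin{lem}\label{lem: hardy}
Let $\di D_t=u_t\di t+e_t\cdot\di B_t$, where $B$ is a Brownian motion. Suppose that $D\geq0$, $|e|\leq C_0$ and $|e|+D\geq c_0/2$ on $[0,T]$. There are constants $c,C,\kappa_0>0$, depending only on $c_0,C_0,T$, such that for $0<\kappa\leq\kappa_0$,
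\[
\E\exp\Big(c\kappa\int_0^T\frac{\di t}{D_t^2}\Big)\leq C\,\Big[\E\exp\Big(C\kappa\int_0^Tu_t^2\,\di t\Big)\Big]^{1/2}.
\]
\end{lem}

These lemmas are proved in Section \ref{sec: proofs hardy}. Define
\begin{gather*}
\theta_t=1+\|\tilde\alpha_t\|_0+\sum_l\frac1{D^l_t},\qquad \Theta=1+\int_0^T\theta_t^2\,\di t,\\
\Xi=1+\E^0\sup_t|X_t-X_0|^2,\qquad \ell^*=\sup_t\sum_l\log\frac2{D^l_t}.
\end{gather*}
For $p\geq1$ we denote by $\|\cdot\|_p$ the norm of $L^p(\Q)$.

\begin{Pro}\label{pro: moments}
The margins $D^l$ are almost surely positive on $[0,T]$, and $\E^\Q e^{c\Theta}\leq e^{CR}$. For each fixed $p<\infty$, we have $\|\Theta\|_p+\|\Xi\|_p+\|\ell^*\|_p\leq C_R$.
\end{Pro}

\begin{proof}
The exponential bound follows from the two lemmas, \eqref{eq: nondeg} and H\"older's inequality. It implies $\|\Theta\|_p\leq C_pR$.

Apply It\^o's formula to $\log(D^l+\epsilon)$ and let $\epsilon\to0$. Since $\Theta<\infty$, the integrals converge uniformly in time, in probability. As $D^l_0\geq|\Psi(\mu)|$, we obtain
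\[
\sup_t\log\frac2{D^l_t}\leq CR+C\Theta+\sup_t\Big|\int_0^t\frac{e^l_s}{D^l_s}\cdot\di B_s\Big|<\infty.
\]
The Burkholder--Davis--Gundy inequality now bounds $\ell^*$. It also bounds $\Xi$, because the volatilities are bounded and $\E^0(\int_0^T|\tilde\alpha_t|\di t)^2\leq T\Theta$.
\end{proof}

\subsection{Proofs}\label{sec: proofs hardy}

\begin{proof}[Proof of Lemma \ref{lem: gibbs}]
With $L$ evaluated along the given control, set
\[
\Cc=\int_0^T\E^0[L]\,\di t+g(m_T),\qquad p_t=\E^0[\sigma^0(\pi_t)^\top\partial_aL].
\]
Then $\E\Cc=J$ and $\Cc\geq c\int_0^T(1+\|\alpha_t\|_0^2)\di t$. Choose $\kappa$, depending only on the data, so large that $\int_0^T|p_t|^2\di t\leq\kappa\Cc/2$ and, for all $\gamma\in\R^d$,
\begin{equation}\label{eq: tilt}
\E^0L(t,X_t,m_t,\alpha_t+\sigma^0(\pi_t)\gamma,\pi_t)\leq\E^0L(t,X_t,m_t,\alpha_t,\pi_t)+p_t\cdot\gamma+\tfrac\kappa2|\gamma|^2 .
\end{equation}
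Let $\Gamma=\Cc+\int_0^Tp_t\cdot\di W^0_t$, so that $\E\Gamma=J$. The choice of $\kappa$ gives
\[
\E\big[e^{-2\Gamma/\kappa}e^{\Cc/\kappa}\big]\leq\E\exp\Big(-\frac2\kappa\int_0^Tp_t\cdot\di W^0_t-\frac2{\kappa^2}\int_0^T|p_t|^2\di t\Big)\leq1 .
\]
Thus $z=\E e^{-\Gamma/\kappa}$ is finite, and $z\geq e^{-J/\kappa}$ by Jensen's inequality. Let $\Q$ have density $Z=e^{-\Gamma/\kappa}/z$. Then $\E[Z^2e^{\Cc/\kappa}]\leq e^{2J/\kappa}$, and so
\[
\E^\Q Z\leq e^{2J/\kappa},\qquad \E^\Q e^{\Cc/(2\kappa)}\leq e^{J/\kappa}.
\]
By martingale representation, $Z$ is the stochastic exponential of $\int\gamma\cdot\di W^0$ for some $\F^0$-progressive $\gamma$, and Girsanov's theorem applies. We have $\log Z=\int_0^T\gamma\cdot\di B+\frac12\int_0^T|\gamma|^2\di t$. The Cauchy--Schwarz inequality gives
\[
\E^\Q e^{\frac1{16}\int_0^T|\gamma|^2\di t}\leq\big(\E^\Q Z^{1/2}\big)^{1/2}\Big(\E^\Q e^{-\frac12\int_0^T\gamma\cdot\di B-\frac18\int_0^T|\gamma|^2\di t}\Big)^{1/2}\leq e^{CJ}.
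\]
This proves the exponential estimate for $\tilde\alpha$. It also shows that $\int\gamma\cdot\di B$ and $\int p\cdot\di B$ are $\Q$-martingales. By \eqref{eq: tilt}, the new cost is at most
\[
\E^\Q\Big[\Cc+\int_0^T\big(p_t\cdot\gamma_t+\tfrac\kappa2|\gamma_t|^2\big)\di t\Big]=\E^\Q[\Gamma+\kappa\log Z]=-\kappa\log z\leq J.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem: hardy}]
Let $a=c_0^2/16$, so that $|e|^2\geq a$ when $D\leq c_0/4$. For $z>0$ set $\chi_1(z)=z^{-1}e^{-z^2/(2a)}$ and $\chi_2(z)=(1+z)^{-3}$. Then
\[
z^2(z\chi_1+v\chi_1')\leq-ae^{-z^2/(2a)}\quad\text{for }v\geq a,\qquad
z^2(z\chi_2+v\chi_2')=\frac{z^3}{(1+z)^3}-\frac{3vz^2}{(1+z)^4}.
\]
The last expression is bounded and tends to $1$ as $z\to\infty$, uniformly in $v\in[0,C_0^2]$. Take $\chi=\chi_1-\eta\chi_2$ with $\eta>0$ small. Then $z^2(z\chi+v\chi')$ is at most $-2c_1<0$ for $v\in[a,C_0^2]$, and it is bounded above for $v\in[0,C_0^2]$.

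Define $\phi(t,x)=-\int_z^\infty\chi$, where $z=x/\sqrt{T-t}$. We have $\phi\leq\eta/2$, $|\partial_x\phi|\leq C/x$, and
\[
\partial_t\phi+\tfrac v2\,\partial_{xx}\phi=\frac{z^2(z\chi+v\chi')}{2x^2}.
\]
Moreover $\phi(t,x)\to0$ as $t\to T$, uniformly in $x\geq\epsilon>0$. Apply It\^o's formula to $\phi(t,D_t+\epsilon)$, and put $H=\int_0^T(D_t+\epsilon)^{-2}\di t$. The times at which $D_t>c_0/4$ contribute a bounded amount, so
\[
c_1H\leq C+C\int_0^T\frac{|u_t|}{D_t+\epsilon}\,\di t+M_T,
\]
where $M$ is a martingale with $[M]_T\leq CH$. Hence $\frac{c_1}2H\leq C+C\int_0^Tu_t^2\di t+M_T$. For small $\kappa$ we have $\kappa^2[M]_T\leq\frac{c_1}4\kappa H$, and therefore
\[
\tfrac{c_1}4\kappa H\leq C\kappa+C\kappa\int_0^Tu_t^2\,\di t+\big(\kappa M_T-\kappa^2[M]_T\big).
\]
Take exponentials, use the Cauchy--Schwarz inequality with $\E e^{2\kappa M_T-2\kappa^2[M]_T}\leq1$, and let $\epsilon\to0$.
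\end{proof}

\section{An admissible control for the particle system}\label{sec: particles}

We now prove Proposition \ref{pro: key}. Take a control admissible for $V_\delta(\mu_\bx)$, with $J\leq V_\delta(\mu_\bx)+1/N\leq CR$.

For each $i$, condition this control on $X_0=x_i$. Realize the $N$ resulting laws by processes $(W^i,X^i,\alpha^i,\pi^i)$ which share $W^0$ and are conditionally independent given $W^0$, the controls being encoded by their time integrals. Given $W^0$, the past of copy $i$ at time $t$ has a law that depends only on $W^0$ up to time $t$, and it is independent of the later increments of $W^i$. As in the Yamada--Watanabe construction, $(W^0,\dots,W^N)$ is therefore a Brownian motion for the joint filtration.

We then change the measure by the density of Lemma \ref{lem: gibbs}. In the rest of this section we work under $\Q$, the common noise of the $N$ agents is $B$, and we write $\alpha^i$ for $\alpha^i+\sigma^0(\pi^i)\gamma$. The quantities $A$ and $u$ are those of the dynamics under $\Q$.

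For a family $\varphi=(\varphi^i)_{i\leq N}$ of Hilbert-valued variables, put
\[
\av\varphi=\frac1N\sum_i\varphi^i,\qquad \dev\varphi=|\av\varphi-\E^0\av\varphi| .
\]
Conditional means for the mean-field control are recovered as $\E^0\av\cdot$; for instance $m_t=\E^0\av{h(X_t)}$. We call $\varphi$ \emph{individual} if each $\varphi^i$ is a function of $W^0$ and of copy $i$. Suppose that $\varphi$ is individual and $\E^0\av{|\varphi|^2}\leq\beta^2$, where $\beta$ is $\Fc^0_T$-measurable. By conditional independence, for every square integrable $\xi$,
\begin{equation}\label{eq: indep}
\|\dev\varphi\|_0\leq\beta N^{-1/2},\qquad |\E^0[\av\varphi\,\xi]|\leq\beta\big(|\E^0\xi|+N^{-1/2}\|\xi\|_0\big).
\end{equation}

\subsection{The corrected dynamics}

Agent $i$ keeps $\pi^i$ and adds to $\alpha^i$ a drift $v^i$, determined by a common process $\lambda$ valued in $\R^r$:
\[
Y^i_t=X^i_t+\int_0^tv^i_s\,\di s,\qquad v^i_t=-n(\mu^N_t,Y^i_t)\lambda_t,\qquad \mu^N_t=\frac1N\sum_i\delta_{Y^i_t}.
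\]
With $\Lambda_t=\int_0^t|\lambda_s|\di s$, we have $|Y^i_t-X^i_t|\leq C\Lambda_t$. Set
\[
A^i_t(y)=\nabla h(y)\alpha^i_t+\tfrac12\nabla^2h(y):(\sigma\sigma^\top+\sigma^0\sigma^{0\top})(\pi^i_t),\qquad \Sigma^i_t(y)=\nabla h(y)\sigma^0(\pi^i_t).
\]
Let $\hat m=\av{h(Y)}$, $\hat A=\av{A(Y)}$, $\hat\Sigma=\av{\Sigma(Y)}$ and $\hat G=G(\mu^N)$. The empirical margins $\hat D^l=-\Psi_l(\mu^N)$ satisfy
\[
\di\hat D^l=\big(\hat u^l+(\hat G\lambda)_l\big)\di t+\hat e^l\cdot\di B+\di M^l .
\]
Here $\hat e^l$ and $\hat u^l$ are given by \eqref{eq: D} at $(\hat m,\hat A,\hat\Sigma)$, with an additional term $O(1/N)$ in $\hat u^l$. The martingale $M^l$ is an integral against $W^1,\dots,W^N$, and $\di[M^l]\leq(C/N)\di t$.

We measure the error by
\[
\rho^l=\frac{\hat D^l}{D^l}-1,\qquad k_t=\rho_t-\rho_0+\int_0^t\lambda_s\,\di s .
\]
Note that $|\rho_0|\leq\vartheta$. The integral in $k$ lets us steer $k$ also far from the boundary, where $\hat G$ may be singular. Fix $K=2C_0^2(1+128r)$, and define
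\begin{align}
\zeta^l&=\hat e^l-(1+\rho^l)e^l,\qquad
\Nc^l=\hat u^l-(1+\rho^l)u^l+\frac{Kk^l-\zeta^l\cdot e^l}{D^l},\nonumber\\
\lambda_t&=-\1_{t<\tau}(\hat G_t+\diag D_t)^{-1}\Nc_t,\qquad
\tau=\inf\{t\leq T:\ |k_t|+\Lambda_t\geq1/4\}.\label{eq: lambda}
\end{align}

For each scenario, these equations form an ordinary differential equation for $(Y^i-X^i)_i$ and $\int\lambda$. In the region $|\rho|<3/4$ we have $0<\hat D^l\leq2D^l$, so $\hat G+\diag D\geq\frac{c_0}2I$ by \eqref{eq: qual}. There the right-hand side is locally bounded and locally Lipschitz, with bounds integrable in time. Before $\tau$ we have $|\rho|\leq\vartheta+|k|+\Lambda\leq1/2$. Hence there is a unique adapted solution up to $\tau\wedge T$, and
\begin{equation}\label{eq: admissible}
\hat D^l_t\geq D^l_t/2>0,\qquad t\leq\tau\wedge T.
\end{equation}

After $\tau$ we freeze $\rho$ and $k$, and keep the above formulas for all other quantities. It\^o's formula and the choice of $\lambda$ give
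\begin{equation}\label{eq: k}
\di k^l=\1_{t<\tau}\Big(\frac{\zeta^l\cdot\di B+\di M^l}{D^l}-\frac{Kk^l}{(D^l)^2}\,\di t\Big).
\end{equation}

The control that the agents actually use is $(\alpha^i+v^i,\pi^i)$ before $\tau$, and that of Lemma \ref{lem: barrier}, at level $0$, after $\tau$. By \eqref{eq: admissible}, it is admissible for $V^N(\bx)$.

\subsection{Estimate of the cost}

Let $\tilde n^i_t=n(\mu_t,X^i_t)$, which is individual. We collect the sampling errors in
\[
s_t=\vartheta+N^{-1/2}+\dev h(X_t)+\dev\Sigma_t(X_t)+\dev(\tilde n_t^\top\tilde n_t)+\frac{\dev A_t(X_t)+\dev|\alpha_t|}{\theta_t},
\]
and set $w_t=s_t+\Lambda_t+|k_t|$. Apply \eqref{eq: indep} to each family, with $h(X^i_t)-h(x_i)$ in place of $h(X^i_t)$. This gives
\begin{equation}\label{eq: s}
\|s_t\|_0\leq C\big(\vartheta+\sqrt{\Xi/N}\big).
\end{equation}
We also set
\begin{gather*}
w^*=\vartheta+\sqrt{\Xi/N}+\sup_t(\|\Lambda_t\|_0+\|k_t\|_0),\qquad \Sc=\vartheta+\Theta\,(w^*)^2,\\
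\bar\lambda=\E^0\lambda,\qquad \bar k=\E^0k,\qquad \bar\Lambda_t=\int_0^t|\bar\lambda_s|\,\di s .
\end{gather*}
Thus $\|w_t\|_0\leq Cw^*$. We need two lemmas, whose proofs are in Section \ref{sec: proofs particles}. The first will be applied to $(\Lambda,k)$ and then to $(\bar\Lambda,\bar k)$.

\begin{lem}\label{lem: stab}
Let $(\Lambda,k)$ be any bounded continuous adapted process in $\R_+\times\R^r$ started at $0$, with $\Lambda$ absolutely continuous, and let $\tau$ be a stopping time. Suppose that
\begin{gather*}
0\leq\dot\Lambda\leq C\theta(\Lambda+|k|+s),\qquad
\di k^l=\1_{t<\tau}\Big(\frac{\zeta^l\cdot\di B+\di M^l}{D^l}-\frac{K(k^l+b^l)}{(D^l)^2}\,\di t\Big),\\
|\zeta^l|\leq C_0|k^l|+C(\Lambda+s),\qquad |b^l|\leq Cs,\qquad \di[M^l]\leq Cs^2\,\di t .
\end{gather*}
Here $M^l$ is an integral against $W^1,\dots,W^N$, and $s\geq0$ need not be adapted. If $\|s_t\|_0\leq S$ for a.e.\ $t$, where $S$ is $\Fc^0_T$-measurable, then for $1\leq p\leq32$,
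\[
\big\|\sup_t(\|\Lambda_t\|_0+\|k_t\|_0)\big\|_p\leq C_R\|S\|_{4p}.
\]
\end{lem}

\begin{lem}\label{lem: bias}
Let $(\varphi^i)$ be an individual family of Hilbert-valued $C^2$ functions on $\R^d$. Suppose that $|\nabla\varphi^i|+|\nabla^2\varphi^i|\leq b^i$, where $(b^i)$ is individual and $\E^0\av{b^2}\leq\beta^2$. Then
\[
|\E^0\av{\varphi(Y_t)-\varphi(X_t)}|\leq C\beta(\bar\Lambda_t+\Sc).
\]
\end{lem}

\begin{proof}[Proof of Proposition \ref{pro: key}]
1) \emph{Size of the correction.} We have $\av{1+|\alpha|}\leq\theta(1+s)$ and $\Lambda\leq1/4$. The Lipschitz properties of the data thus give
\begin{equation}\label{eq: first}
|\hat m-m|+|\hat\Sigma-\Sigma|+|\hat G-G(\mu)|+|\hat e-e|+\frac{|\hat A-A|+|\hat u-u|}\theta\leq C(s+\Lambda).
\end{equation}
Since $|\rho^l|\leq|k^l|+\Lambda+\vartheta$, it follows that
\[
|\zeta^l|\leq C_0|k^l|+C(\Lambda+s),\qquad |\Nc|+|\lambda|\leq C\theta w .
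\]
Lemma \ref{lem: stab} applies to \eqref{eq: k} with $p=32$. By \eqref{eq: s} and Proposition \ref{pro: moments},
\begin{equation}\label{eq: S}
\|w^*\|_{32}\leq C_R(\vartheta+N^{-1/2}),\qquad \|\Sc\|_8\leq C_R(\vartheta+1/N).
\end{equation}

2) \emph{Conditional mean of the correction.} Lemma \ref{lem: bias}, applied to $h$, $\Sigma^i_t$ and $A^i_t$, yields
\begin{equation}\label{eq: bias}
|\E^0\hat m-m|+|\E^0\hat\Sigma-\Sigma|+\theta^{-1}|\E^0\hat A-A|\leq C(\bar\Lambda+\Sc).
\end{equation}
The expressions in \eqref{eq: D} are affine in $A$. For bounded $\Sigma$, their coefficients are bounded together with two derivatives in $(m,\Sigma)$. A Taylor expansion, with \eqref{eq: first}, \eqref{eq: bias} and $|A|\leq C\theta$, gives
\[
|\E^0\hat e-e|+\theta^{-1}|\E^0\hat u-u|\leq C(\bar\Lambda+\Sc).
\]
Moreover $|\E^0\rho^l|\leq|\bar k^l|+\bar\Lambda+\vartheta$, and $u,e,D$ are functions of $W^0$. Hence
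\[
|\E^0\zeta^l|\leq C_0|\bar k^l|+C(\bar\Lambda+\Sc),\qquad |\E^0\Nc|\leq C\theta(\bar\Lambda+|\bar k|+\Sc).
\]

Stopping produces only second order terms, because $\1_{t\geq\tau}\leq4w_t$. From \eqref{eq: lambda}, \eqref{eq: nondeg} and \eqref{eq: first} we get
\[
|\lambda+(G(\mu)+\diag D)^{-1}\Nc|\leq C\theta w^2,\qquad \1_{t\geq\tau}(|\zeta^l|+|k^l|)\leq Cw^2 .
\]
Consequently
\begin{equation}\label{eq: lambda bar}
|\bar\lambda|\leq C\theta(\bar\Lambda+|\bar k|+\Sc).
\end{equation}
Taking $\E^0$ in \eqref{eq: k}, we also find
\[
\di\bar k^l=\frac{\bar\zeta^l\cdot\di B}{D^l}-\frac{K(\bar k^l+b^l)}{(D^l)^2}\,\di t,\qquad
|\bar\zeta^l|\leq C_0|\bar k^l|+C(\bar\Lambda+\Sc),\qquad |b^l|\leq C\Sc .
\]
Lemma \ref{lem: stab}, with $p=2$, no stopping and source $\Sc$, gives
\begin{equation}\label{eq: mean}
\big\|\bar\Lambda_T+\sup_t|\bar k_t|\big\|_2\leq C_R(\vartheta+1/N).
\end{equation}

3) \emph{Cost of the process $Y$.} We omit the arguments $t$ and $\pi$ of $L$. Since $|v^i+\tilde n^i\lambda|\leq C|\lambda|(1\wedge w)$, Assumption \ref{ass: reg} gives
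\begin{align*}
L(Y^i,\hat m,\alpha^i+v^i)={}&L(Y^i,m,\alpha^i)+\partial_mL(X^i,m,\alpha^i)\cdot(\hat m-m)-\partial_aL(X^i,m,\alpha^i)\cdot\tilde n^i\lambda\\
&+O\big(|\lambda|^2+|\lambda|w+(1+|\alpha^i|)(w+|\lambda|)(1\wedge w)\big).
\end{align*}
The average of the remainder is at most $C\theta^2w^2$, because $\av{1+|\alpha|}(1\wedge w)\leq2\theta w$. We apply Lemma \ref{lem: bias} to the first term and \eqref{eq: indep} to the next two. With \eqref{eq: bias} and \eqref{eq: lambda bar}, this gives
\[
\E^0\av{L(Y,\hat m,\alpha+v)-L(X,m,\alpha)}\leq C\theta^2(\bar\Lambda+|\bar k|+\Sc).
\]
Likewise, \eqref{eq: bias} for $\hat m_T$ and $\|\hat m_T-m_T\|_0\leq Cw^*$ give $\E^0g(\hat m_T)-g(m_T)\leq C(\bar\Lambda_T+\Sc)$. By Lemma \ref{lem: gibbs}, \eqref{eq: S} and \eqref{eq: mean}, the cost of $Y$ is at most
\[
J+C\,\E^\Q\big[\Theta\,(\bar\Lambda_T+\sup_t|\bar k_t|+\Sc)\big]\leq J+C_R(\vartheta+1/N).
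\]

4) \emph{Cost of switching.} Chebyshev's inequality gives
\[
\Q(\tau<T\,|\,W^0)\leq16\,\big\|\Lambda_T+|k_T|\big\|_0^2\leq16\,\Sc.
\]
By \eqref{eq: admissible} and Lemma \ref{lem: barrier}, switching at $\tau$ adds at most $C\,\E^\Q[(1+\ell^*)\Sc]\leq C_R(\vartheta+1/N)$ to the cost. The result follows.
\end{proof}

\subsection{Proofs}\label{sec: proofs particles}

\begin{proof}[Proof of Lemma \ref{lem: stab}]
We may suppose that $\|S\|_{4p}<\infty$. For $\eta\in(0,1]$, set
\[
U=\|\Lambda\|_0^2+\eta\|k\|_0^2,\qquad a^l=\E^0[\1_{t<\tau}(k^l)^2].
\]
The constants $C$ below do not depend on $\eta$. By It\^o's formula and conditioning, $\|k^l\|_0^2$ is an It\^o process driven by $B$, with drift at most
\[
(D^l)^{-2}\big[(2C_0^2-K)a^l+C(U+S^2)\big].
\]
Its volatility is $2\E^0[\1_{t<\tau}k^l\zeta^l]/D^l$, whose squared norm is at most
\[
4(D^l)^{-2}\|k^l\|_0^2\,\big[2C_0^2a^l+C(U+S^2)\big].
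\]
The derivative of $\|\Lambda\|_0^2$ is at most $C\eta^{-1}\theta(U+S^2)$. With $j=2p\leq64$, the drift of $U^j$ is therefore at most
\[
jU^{j-1}\Big(\eta\sum_l\frac{(2C_0^2+4rjC_0^2-K)a^l+C(U+S^2)}{(D^l)^2}+\frac C\eta\,\theta\,(U+S^2)\Big).
\]
The coefficient of $a^l$ is nonpositive by the choice of $K$. Since $\theta/\eta\leq\eta\theta^2+\eta^{-3}$, the drift is at most $\omega\,(U^j+S^{2j})$, where $\omega=C(\eta\theta^2+\eta^{-3})$.

Let $\Ec_t=\exp\int_0^t\omega_s\di s$. As $\int_0^T\omega_t/\Ec_t\,\di t\leq1$, the process $U^j/\Ec$ is bounded by $S^{2j}$ plus a local martingale started at $0$. Localization and Fatou's lemma bound its expectation at any stopping time by $\E^\Q S^{2j}$. Thus $\Q(\sup_tU^j_t/\Ec_t\geq x)\leq\E^\Q S^{2j}/x$, and so
\[
\E^\Q\sup_t(U_t^j/\Ec_t)^{1/2}\leq2(\E^\Q S^{2j})^{1/2}.
\]
The Cauchy--Schwarz inequality then gives
\[
\E^\Q\sup_tU_t^{p/2}\leq\sqrt2\,\big(\E^\Q S^{4p}\big)^{1/4}\big(\E^\Q\Ec_T^{1/2}\big)^{1/2}.
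\]
For small $\eta$, Proposition \ref{pro: moments} and Jensen's inequality give $\E^\Q\Ec_T^{1/2}\leq\exp(C\eta^{-3}+C\eta R)$. As $\eta$ can be taken arbitrarily small, the best constant in the lemma is of type $C_R$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem: bias}]
By Taylor's formula and $|v^i+\tilde n^i\lambda|\leq C|\lambda|(1\wedge w)$,
\[
\av{\varphi(Y_t)-\varphi(X_t)}=-\int_0^t\av{\nabla\varphi(X_t)\tilde n_s}\lambda_s\,\di s+O(\av b\,\xi),\qquad
\xi=\Lambda_t^2+\int_0^t|\lambda_s|(1\wedge w_s)\,\di s .
\]
Recall from Step 1 above, which does not use the present lemma, that $|\lambda|\leq C\theta w$. The family $\nabla\varphi^i(X^i_t)\tilde n^i_s$ is individual. By \eqref{eq: indep}, the conditional mean of the integral has norm at most
\[
C\beta\int_0^t\big(|\bar\lambda_s|+N^{-1/2}\theta_sw^*\big)\di s\leq C\beta(\bar\Lambda_t+\Sc).
\]
For the remainder, $\E^0\xi\leq C\Sc$ and $\xi\leq2\Lambda_t$. A second use of \eqref{eq: indep} gives $\E^0[\av b\,\xi]\leq C\beta\Sc$.
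\end{proof}

\section{Applications and examples}\label{sec: applications}

\subsection{Nearly optimal controls are nearly decentralized}

\begin{cor}
In addition to Assumptions \ref{ass: reg}--\ref{ass: conv}, suppose that $\Pi$ is a single point, that $\sigma$ is symmetric and nonnegative, and that $\partial^2_{aa}L\geq\gamma_0I$ with $\gamma_0>0$. Let $\Psi(\mu_\bx)<0$. For every admissible $N$-agent control with $J^N\leq V^N(\bx)+1/N$, there is an $\F^0$-progressive feedback $\mathfrak a_t(x)$ such that, for every $\varepsilon>0$,
\[
\frac1N\sum_{i=1}^N\E\int_0^T|\alpha^i_t-\mathfrak a_t(X^i_t)|^2\,\di t\leq\frac{C_\varepsilon}{N|\Psi(\mu_\bx)|^\varepsilon}.
\]
\end{cor}

\begin{proof}
With $I$ as in the proof of Theorem \ref{th: main}, define $\mathfrak a_t(X^I_t)=\E[\alpha^I_t\,|\,X^I_t,\Fc^0_t]$. The conditional laws of $X^I$ solve the stochastic Fokker--Planck equation with drift $\mathfrak a$. By \cite[Theorem 1.3]{LSZ23}, a continuous adapted probability-valued solution of such an equation, with square integrable coefficients, is the flow of conditional laws of a weak solution of the corresponding state equation. This gives an admissible mean-field control. By Jensen's inequality and uniform convexity, its cost is at most
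\[
J^N-\frac{\gamma_0}2\,\E\int_0^T|\alpha^I_t-\mathfrak a_t(X^I_t)|^2\,\di t.
\]
This cost is at least $V(\mu_\bx)$, and Theorem \ref{th: main} concludes.
\end{proof}

\subsection{Nonconvex problems}

Without convexity, Proposition \ref{pro: key} reduces convergence towards $\Zc$ to the unconstrained theory. Let $V_{[j]}$ and $V^N_{[j]}$ be the values without constraints for the running cost $L+j\sum_l\{\psi_l\}_+^5$.

\begin{cor}
Let Assumptions \ref{ass: reg} and \ref{ass: trans} hold. Suppose that, for each $j$, $V^N_{[j]}(\bx)-V_{[j]}(\mu_\bx)\to0$ as $N\to\infty$, uniformly when the second moment of $\mu_\bx$ stays bounded. Then $V^N(\bx)-\Zc(\mu_\bx)\to0$, uniformly when, in addition, $\Psi(\mu_\bx)$ stays below a negative constant.
\end{cor}

The hypothesis is the usual convergence statement for unconstrained problems. Results of this type, under further conditions on the data, are in \cite{CDJS23,DPT22}.

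\begin{proof}
The upper bound is Theorem \ref{th: main}. A $1/j$-optimal control for $V_{[j]}$ has $J\leq V_{[j]}+1/j\leq CR$ and $\E\int_0^T\{\Psi(\mu_t)\}_+\di t\leq C(R/j)^{1/5}$. Hence $\Zc\leq\sup_jV_{[j]}$.

Since $V^N_{[j]}\leq V^N$, repeating the initial points in Proposition \ref{pro: key} gives $V_{[j]}(\mu_\bx)\leq V_\delta(\mu_\bx)+C_R\vartheta$ for all $j$. Given $\delta$ and $\eta>0$, Lemma \ref{lem: relax} provides $j$, independent of $\bx$ in the stated range, with $V_\delta\leq V_{[j]}+\eta$. Therefore
\[
\Zc(\mu_\bx)\leq V_{[j]}(\mu_\bx)+\eta+C_R\vartheta\leq V^N(\bx)+o(1)+\eta+C_R\vartheta .
\]
Let $N\to\infty$, and then $\eta,\delta\to0$.
\end{proof}

\subsection{A constraint on the mean}\label{sec: examples}

Let $d=1$, let the volatilities be constant, and take $g=0$, $h(x)=x$ and $\psi(m)=-\tanh m$. The constraint is that the mean stays nonnegative. Write $x>0$ for the initial mean, and $\bar X,\bar\alpha$ for the averages over the agents. Assumptions \ref{ass: reg} and \ref{ass: conv} and condition \eqref{eq: qual} hold in both examples below.

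\paragraph{With common noise.} Let $L=a^2/2$ and $\sigma,\sigma^0>0$, so that \eqref{eq: trans} holds. By Jensen's inequality it is best to give all agents the same drift. Both problems then reduce to keeping a Brownian motion of variance $s$ nonnegative at least energy, with $s=(\sigma^0)^2$ for $V$ and $s=(\sigma^0)^2+\sigma^2/N$ for $V^N$. The value of this classical problem is $-s$ times the logarithm of the survival probability, see \cite{F03,DE26}. It equals $-s\log\erf(x/\sqrt{2sT})$. As the survival probability decreases with $s$,
\[
V^N(\bx)-V(\mu_\bx)\geq-\frac{\sigma^2}N\log\erf\Big(\frac x{\sigma^0\sqrt{2T}}\Big)>0 .
\]
The order $1/N$ is thus attained, and its coefficient grows at least like $\log(1/x)$ as $x\to0$.

\paragraph{Without common noise.} Let $\sigma^0=0$, $\sigma=1$, $T=2$, $x=1/2$ and $L=a^2/2+(2-t)a$. The exponent below is the familiar one for Brownian motion above a curved barrier, see \cite{FS05}, and we include the computation for comparison.

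Up to an additive constant, the $N$-agent cost is at least $\E\int_0^2(\frac12\bar\alpha^2+\bar X)\di t$. Put $x^*_t=\frac12\{1-t\}_+^2$. Integration by parts gives
\[
\E\int_0^2\big(\tfrac12\bar\alpha^2+\bar X\big)\di t-\int_0^2\big(\tfrac12(\dot x^*)^2+x^*\big)\di t
=\E\int_0^2\tfrac12(\bar\alpha-\dot x^*)^2\di t+\E\int_1^2\bar X\,\di t .
\]
The drift $\dot x^*$ is admissible for the mean-field problem. Hence every admissible $N$-agent control satisfies
\[
J^N-V(\mu_\bx)\geq\E\int_1^2\big(\tfrac12\bar\alpha^2+|\bar X|\big)\di t .
\]
By Brownian scaling, each subinterval of $[1,2]$ of length $N^{-1/3}$ contributes at least $c_*/N$. Here $c_*$ is the infimum of $\E\int_0^1(\frac12a_s^2+|Z_s|)\di s$ over all processes $\di Z=a\,\di s+\di W$, with arbitrary initial value. Integrating
\[
|W_{s+1/2}-W_s|\leq|Z_{s+1/2}|+|Z_s|+\int_0^1|a_t|\,\di t
\]
over $s\in[0,1/2]$ shows that $c_*>0$. We conclude that
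\[
V^N(\bx)-V(\mu_\bx)\geq c_*\lfloor N^{1/3}\rfloor/N .
\]
For the same data and any fixed $\sigma^0>0$, Theorem \ref{th: main} bounds the error by a constant times $1/N$.

\begin{thebibliography}{99}
\bibitem{BPZ16} O. Bokanowski, A. Picarelli, and H. Zidani. State-constrained stochastic optimal control problems via reachability approach. \emph{SIAM J. Control Optim.} 54.5 (2016).
\bibitem{BD98} M. Bou\'e and P. Dupuis. A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.} 26.4 (1998).
\bibitem{BEH18} P. Briand, R. Elie, and Y. Hu. BSDEs with mean reflection. \emph{Ann. Appl. Probab.} 28.1 (2018).
\bibitem{CDJS23} P. Cardaliaguet, S. Daudin, J. Jackson, and P. E. Souganidis. An algebraic convergence rate for the optimal control of McKean--Vlasov dynamics. \emph{SIAM J. Control Optim.} 61.6 (2023).
\bibitem{CD18} R. Carmona and F. Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications I--II}. Springer, 2018.
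\bibitem{D23b} S. Daudin. Mean-field limit for stochastic control problems under state constraint. arXiv:2306.00949 (2023).
\bibitem{D23a} S. Daudin. Optimal control of the Fokker--Planck equation under state constraints in the Wasserstein space. \emph{J. Math. Pures Appl.} 175 (2023).
\bibitem{DDJ24} S. Daudin, F. Delarue, and J. Jackson. On the optimal rate for the convergence problem in mean field control. \emph{J. Funct. Anal.} 287 (2024).
\bibitem{DE26} T. De Angelis and E. Ekstr\"om. A class of stochastic control problems with state constraints. arXiv:2603.04880 (2026).
\bibitem{DPT22} M. F. Djete, D. Possama\"i, and X. Tan. McKean--Vlasov optimal control: limit theory and equivalence between different formulations. \emph{Math. Oper. Res.} 47.4 (2022).
\bibitem{FS05} P. L. Ferrari and H. Spohn. Constrained Brownian motion: fluctuations away from circular and parabolic barriers. \emph{Ann. Probab.} 33.4 (2005).
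\bibitem{F03} M. Fuhrman. A class of stochastic optimal control problems in Hilbert spaces: BSDEs and optimal control laws, state constraints, conditioned processes. \emph{Stochastic Process. Appl.} 108.2 (2003).
\bibitem{GPW} M. Germain, H. Pham, and X. Warin. A level-set approach to the control of state-constrained McKean--Vlasov equations: application to renewable energy storage and portfolio selection. arXiv:2112.11059 (2021).
\bibitem{GPWrate} M. Germain, H. Pham, and X. Warin. Rate of convergence for particle approximation of PDEs in Wasserstein space. \emph{J. Appl. Probab.} 59.4 (2022).
\bibitem{L17} D. Lacker. Limit theory for controlled McKean--Vlasov dynamics. \emph{SIAM J. Control Optim.} 55.3 (2017).
\bibitem{LSZ23} D. Lacker, M. Shkolnikov, and J. Zhang. Superposition and mimicking theorems for conditional McKean--Vlasov equations. \emph{J. Eur. Math. Soc.} 25.8 (2023). arXiv:2004.00099.
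\bibitem{LL89} J.-M. Lasry and P.-L. Lions. Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints. \emph{Math. Ann.} 283 (1989).
\bibitem{M26} S. Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062 (2026).
\end{thebibliography}

\end{document}
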